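# Posterior Stationarity of Online Gaussian Processes Without Posterior Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parsimonious Online Gaussian Processes (POG) limit the memory of streaming regression by discarding samples within a Hellinger error budget. The main theorem of Koppel, Pradhan and Rajawat says that, under a non-expansiveness assumption, successive POG posteriors become close, up to the budget. Their argument rests on nonparametric posterior consistency. We give an elementary proof of both parts of the theorem. One sample moves a prediction by at most a constant times the largest posterior variance times one plus a residual, and counting samples in a cube bounds that variance. The printed statement needs three repairs, each of which we justify by a counterexample: a common test point, the direction of one inequality, and regularity of the kernel. The same one-sample estimate bounds the memory by $O(\epsilon^{-2})$ in every dimension when the responses are bounded.

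## 1 Introduction

Exact Gaussian process (GP) regression stores every observation, so it cannot run indefinitely on a stream. Koppel, Pradhan and Rajawat (2020), henceforth KPR, proposed POG as a remedy. After each update, it removes samples for as long as the current prediction stays within Hellinger distance $\epsilon_t$ of its uncompressed value. Their Theorem 1 asserts *posterior stationarity*: the distance between successive posteriors vanishes if $\epsilon_t\to0$, and is asymptotically at most $\epsilon$ if $\epsilon_t=\epsilon$.

The theorem assumes a comparison between POG and the dense GP, which retains all samples. The work therefore lies in showing that the steps of the dense GP vanish. For this, KPR invoke the consistency theorem of Choi and Schervish (2007) and the contraction theory of Ghosal et al. (2000), which are built on sieves, tests and prior mass estimates.

A step can be shown to be small without identifying the limit. Following this observation, we:

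- prove that the dense steps vanish, using a block inverse and a counting argument (Lemma 1). The responses need only a second moment.
- deduce both parts of the stationarity theorem, for every compression rule that respects the budget (Theorem 1). The whole proof is in Appendices A and B.
- obtain a dimension-free memory bound from the same estimate (Theorem 2).

**The statement proved.** KPR's theorem does not hold exactly as printed. We prove it with the following repairs, which Section 5 justifies.

1. The two posteriors in each distance are evaluated at the same input. KPR's notation lets the input move, but their proof compares both with a single limit law.
2. Non-expansiveness means that POG's update is no larger than the dense update. This is the sense in which KPR test the assumption on the Boston data. Their displayed inequality points the other way, and their proof bounds the relevant probabilities from above, where lower bounds are needed.
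3. The kernel has some regularity. Choi and Schervish assume a differentiable covariance, which KPR's restatement omits. We use continuity for convergence in probability, and $2p$ derivatives in dimension $p$ for almost sure convergence. KPR's Gaussian kernel meets both requirements.

**Context.** We know of no other proof of the theorem, but our tools are familiar. The deletion formulas are classical in kriging (Dubrule 1983), and related ones drive the pruning rule of Csató and Opper (2002). Combining them with exchangeability is the leave-one-out method of Bousquet and Elisseeff (2002) and Zhang (2003). Maciazek (2026) controls Rényi divergences between neighbouring GP posteriors through the posterior variance and a mean sensitivity, for the purpose of privacy.

Lederer et al. (2019) bound the posterior variance by counting nearby samples, and Koepernik and Pfaff (2021) prove that it decays uniformly for continuous kernels. Our rate for smooth kernels is a crude form of a sampling inequality (Wendland and Rieger 2005). We prove the versions that we need. For guarantees on predictive accuracy, for a different sparse online GP, see Ohn (2026).

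## 2 Gaussian Process Regression

Let $\mathcal X=[0,1]^p$. Fix a continuous positive semidefinite kernel $\kappa$, with reproducing kernel Hilbert space $\mathcal H$ and centred GP prior $\Pi$. Call $\kappa$ *smooth* if it extends to a $C^{2p}$ kernel on a neighbourhood of $\mathcal X$. Rescaling preserves Hellinger distances, so we take the model's noise variance to be $1$. Put $L=1+\max_x\kappa(x,x)$.

A dictionary $D$ is a finite list of samples $(x_j,y_j)$. It has a Gram matrix $K_D$, a response vector $y_D$, and a kernel vector $k_D(x)=(\kappa(x_j,x))_j$. Define
$$A=(K_D+I)^{-1},\qquad w(x)=Ak_D(x),\qquad e=Ay_D .$$
Here $e$ is the vector of residuals, and $0\prec A\preceq I$ gives $\|e\|\le\|y_D\|$. The predictive law at $x$ is $\rho_D(x)=\mathcal N(\mu_D(x),1+v_D(x))$, where
$$\mu_D(x)=k_D(x)^TAy_D,\qquad v_D(x)=\kappa(x,x)-k_D(x)^TAk_D(x).\tag{1}$$
Write $V_D=\max_xv_D(x)\le L$. The Hellinger metric between normal laws is given by
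$$d_H^2\big(\mathcal N(m,s),\mathcal N(m',s')\big)=1-\Big(\frac{2\sqrt{ss'}}{s+s'}\Big)^{1/2}\exp\Big\{-\frac{(m-m')^2}{4(s+s')}\Big\}.\tag{2}$$

## 3 Online Gaussian Processes

At time $t$, the dense GP uses $\mathcal S_t=\{(x_u,y_u)\}_{u\le t}$. POG starts from $D_0=\emptyset$ and forms $\tilde D_t$ by appending $(x_t,y_t)$ to $D_{t-1}$. It then repeatedly deletes the sample whose removal leaves the prediction at $x_t$ closest to $\rho_{\tilde D_t}(x_t)$, as long as this distance is at most $\epsilon_t$. The result $D_t$, of size $M_t$, satisfies
$$d_H\big(\rho_{D_t}(x_t),\rho_{\tilde D_t}(x_t)\big)\le\epsilon_t.\tag{3}$$
This follows KPR's Algorithm 2. Their text also admits centring the budget at $\rho_{D_{t-1}}(x_t)$, in which case Theorem 1 holds by construction.

Evaluating every law at $x_t$, define the dense step, the POG update before compression, and the full POG step:
$$a_t=d_H(\rho_{\mathcal S_t},\rho_{\mathcal S_{t-1}}),\qquad b_t=d_H(\rho_{\tilde D_t},\rho_{D_{t-1}}),\qquad \Delta_t=d_H(\rho_{D_t},\rho_{D_{t-1}}).$$
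By (3) and the triangle inequality,
$$|\Delta_t-b_t|\le\epsilon_t.\tag{4}$$

## 4 Stationarity and Parsimony

The following lemma replaces posterior consistency.

**Lemma 1.** *Assume that:*

- *(C1) the samples are i.i.d. under $\mathbb P_0$, with $\mathbb E y_1^2<\infty$;*
- *(C2) almost surely, for all large $t$, every open axis-parallel cube in $\mathcal X$ of volume $t^{-9/10}$ contains one of $x_1,\dots,x_t$.*

*Then $a_t\to0$ in probability. If $\kappa$ is smooth, then $a_t=O(t^{-1/10})$ almost surely.*

*Proof.* See Appendix B.

Condition (C1) is KPR's condition (i), with square integrability made explicit. Condition (C2) weakens their condition (ii), which asks for a sample in every cube of volume a constant times $1/t$. It holds whenever the input density is bounded below, by Borel–Cantelli: it suffices to occupy $O(t^{9/10})$ grid cells, each of which is empty with probability at most $e^{-ct^{1/10}}$. The kernel is fixed, as it is in the algorithm, and we do not use their conditions (iii)–(v).

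KPR state their theorem with $\mathbb P_t=\mathbb P_\Pi\{\cdot\mid\mathcal S_t\}$. Since $a_t$, $b_t$ and $\Delta_t$ are functions of $\mathcal S_t$, the conditional probabilities below are indicators.

**Assumption 1 (non-expansiveness).** *For each $\gamma>0$, almost surely, for all large $t$,*
$$\mathbb P_t\{b_t<\gamma\}\ge\mathbb P_t\{a_t<\gamma\}.$$

**Theorem 1.** *Under (C1), (C2) and Assumption 1, POG and every other compression rule obeying (3) satisfy the following.*

*(i) If $\epsilon_t\to0$, then $\mathbb P_t\{\Delta_t<\alpha\}\to1$ for every $\alpha>0$.*

*(ii) If $\epsilon_t=\epsilon$, then $\mathbb P_t\{\Delta_t<\gamma+\epsilon\}\to1$ for every $\gamma>0$.*

*The limits hold $\mathbb P_0$-almost surely for smooth kernels, and in probability for all continuous kernels. For all continuous kernels, the theorem also holds with $\mathbb P_0$ in place of $\mathbb P_t$ in both the assumption and the conclusion.*

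*Proof.* See Appendix B.

Assumption 1 cannot be weakened in the almost sure form of (i). By (4), that conclusion forces $b_t\to0$, which implies the assumption. The assumption is nevertheless strong, as Section 5 shows.

**Theorem 2.** *Run POG with $\epsilon_t=\epsilon>0$ on any data, and let $Y_t=\max_{u\le t}|y_u|$. Then*
$$M_t\le L^3(L+Y_t^2)/\epsilon^2\quad\text{for all }t.$$

*Proof.* See Appendix C.

For bounded responses and $p\ge2$, this implies the bound $O(\epsilon^{-p})$ of KPR's Theorem 2. For $p=1$ our exponent is weaker. For a bounded regression function with Gaussian noise, we obtain only $O(\epsilon^{-2}\log t)$ almost surely.

## 5 Counterexamples

This section is not used in the proofs of the theorems. All three examples have uniform inputs on $[0,1]$ and a continuous, radial, strictly positive definite kernel. Examples 1 and 3 delete nothing, so (3) holds and Assumption 1 is an equality.

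Suppose that a sample $(x,y)$ is appended at a point where the current mean and variance in (1) are $\mu$ and $v$. The mean there moves by $v(y-\mu)/(1+v)$, and the variance becomes $v/(1+v)$. By (2), the step is at least
$$\psi(v)=d_H\big(\mathcal N(0,1+v),\ \mathcal N(0,1+\tfrac v{1+v})\big),$$
with equality if $y=\mu$. The variance ratio $(1+v)^2/(1+2v)$ is strictly increasing, and hence so is $\psi$.

**Example 1 (the test point must be common).** Take the Gaussian kernel, $f_0=\kappa(0,\cdot)$, and $y_t=f_0(x_t)+\xi_t$ with independent standard normal noise. With $g_x$ as in Appendix A,
$$\mu_{\mathcal S_t}(x)-f_0(x)=w(x)^T\xi-\langle g_x,f_0\rangle_{\mathcal H}.$$
Given the inputs, this has mean square at most $V_{\mathcal S_t}$ by (5), and $V_{\mathcal S_t}\to0$ by Lemma 3. Hence $d_H(\rho_{\mathcal S_t}(x_{t+1}),\rho_{\mathcal S_{t-1}}(x_t))$ converges in law to $d_H(\mathcal N(f_0(x_2),1),\mathcal N(f_0(x_1),1))$, which is almost surely positive.

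**Example 2 (the printed inequality does not suffice).** Take $\kappa(x,x')=e^{-\beta^2(x-x')^2}$ and the noiseless responses $y_t=0$. Deleting samples cannot lower the variance, so $a_t\le b_t$ always. Thus KPR's displayed inequality $\mathbb P\{a_t<\gamma\}\ge\mathbb P\{b_t<\gamma\}$ holds for all $t$ and $\gamma$, conditionally or not.

Run POG with $\epsilon=\psi(1/2)/3$. Theorem 2 gives $M_t\le16/\epsilon^2$ for every $\beta$. For a large fixed $\beta$, therefore,
$$\mathbb E\big[1-v_{D_{t-1}}(x_t)\big]\le\mathbb E\|k_{D_{t-1}}(x_t)\|^2\le\frac{16}{\epsilon^2}\cdot\frac{\sqrt{\pi/2}}{\beta}\le\frac14 .$$
By Markov's inequality, $v_{D_{t-1}}(x_t)\ge1/2$ with probability at least $1/2$, for every $t$. On that event $\Delta_t\ge b_t-\epsilon\ge2\epsilon$. So (ii) fails with $\gamma=\epsilon$, even in probability.

**Example 3 (almost sure convergence needs more than continuity).** Let the responses be standard normal and independent of the inputs. Take
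$$\kappa(x,x')=\sum_{k\ge1}2^{-k}e^{-\beta_k^2(x-x')^2},\qquad\beta_k=e^{8^k}.$$
By Borel–Cantelli, eventually $x_t$ is at distance at least $t^{-3}$ from all earlier inputs. Since
$$v_D(x)=\min_c\Big\{\big\|\kappa(x,\cdot)-\textstyle\sum_jc_j\kappa(x_j,\cdot)\big\|_{\mathcal H}^2+\|c\|^2\Big\},$$
dropping summands of $\kappa$ can only lower the variance. Keeping just the first summand with $\beta_k\ge t^4$ gives
$$v_{\mathcal S_{t-1}}(x_t)\ge2^{-k}(1-te^{-2t^2})\ge c(\log t)^{-1/3}.$$
Given the past, $|y_t-\mu_{\mathcal S_{t-1}}(x_t)|\ge\sqrt{\log t}$ has probability at least $\mathbb P_0\{y_1\ge\sqrt{\log t}\}$, which is not summable. By the conditional Borel–Cantelli lemma, this event occurs infinitely often. The shifts of the mean are therefore unbounded, while the predictive variances lie in $[1,2]$. Hence $\limsup a_t=1$ almost surely.

**A limitation of Assumption 1.** For a dictionary of size $M$, the definition of $g_x$ and (5) give
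$$\kappa(x,x)\le\big(\|g_x\|_{\mathcal H}+\sqrt{LM}\,\|w(x)\|\big)^2\le(1+LM)\,v_D(x).$$
If $\min_x\kappa(x,x)>0$, bounded memory thus keeps $b_t$ away from zero. By Lemma 1, Assumption 1 then fails. So Theorem 1(ii) cannot be combined with a finite memory bound in the way that KPR propose.

## 6 Conclusion

Once its statement is repaired, the stationarity theorem follows from a one-sample estimate and the decay of the posterior variance. Neither posterior consistency nor a correctly specified model is needed. The proof says nothing about the accuracy of the compressed posterior, and guarantees at bounded memory will require a hypothesis other than non-expansiveness.

## Appendix A Technical Lemmas

For a dictionary $D$ and a point $x$, let
$$g_x=\kappa(x,\cdot)-\sum_jw_j(x)\kappa(x_j,\cdot).$$
Then $g_x(z)$ is the posterior covariance between $x$ and $z$. Thus $g_x(x)=v_D(x)$, and $|g_x|\le V_D$ by Cauchy–Schwarz. The equation $(K_D+I)w=k_D$ gives $g_x(x_j)=w_j(x)$ and $w^TK_Dw=w^Tk_D-\|w\|^2$. Expanding $\|g_x\|_{\mathcal H}^2$, we obtain
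$$\|g_x\|_{\mathcal H}^2+\|w(x)\|^2=v_D(x),\qquad|w_j(x)|\le V_D.\tag{5}$$

**Lemma 2 (one sample).** *For every sample $j$ of $D$ and every $x$,*
$$d_H\big(\rho_D(x),\rho_{D\setminus j}(x)\big)\le L\,|w_j(x)|\sqrt{L+e_j^2}.$$

*Proof.* By block inversion, $(K_{D\setminus j}+I)^{-1}$, padded with a zero row and column, equals $A-A_{\cdot j}A_{j\cdot}/A_{jj}$. Moreover $1/A_{jj}=1+v_{D\setminus j}(x_j)\le L$. Substituting in (1),
$$\mu_D-\mu_{D\setminus j}=w_je_j/A_{jj},\qquad v_{D\setminus j}-v_D=w_j^2/A_{jj}.$$
For $s,s'\ge1$, formula (2) gives
$$d_H^2\le\frac{(\sqrt s-\sqrt{s'})^2}{s+s'}+\frac{(m-m')^2}{4(s+s')}\le(s-s')^2+(m-m')^2 .$$
Hence $d_H^2\le L^2w_j^2(w_j^2+e_j^2)$, and $w_j^2\le L$ by (5). ∎

**Lemma 3 (variance).** *Under (C2), $V_{\mathcal S_t}\to0$ almost surely. If $\kappa$ is smooth, then $V_{\mathcal S_t}=O(t^{-3/5})$ almost surely.*

*Proof.* The constants $c,C>0$ depend only on $\kappa$ and $p$. Take $t$ large enough for (C2), and suppose $V=V_{\mathcal S_t}>0$. Let $x$ attain this maximum and put $g=g_x$. Then $g(x)=\|g\|_\infty=V$, and (5) gives
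$$\|g\|_{\mathcal H}^2\le V,\qquad\sum_{u\le t}g(x_u)^2\le V .$$

Suppose that $g\ge V/2$ on a cube of side $h$ in $\mathcal X$. By the last inequality, the cube holds at most $4/V$ inputs. By (C2), it holds at least $\lfloor ht^{9/(10p)}\rfloor^p$. Since $V\le L$, it follows that
$$Vh^p\le Ct^{-9/10}.\tag{6}$$
It remains to find such a cube containing $x$.

*Continuous kernels.* We have $|g(z)-V|\le\sqrt V\,\|\kappa(z,\cdot)-\kappa(x,\cdot)\|_{\mathcal H}$. By uniform continuity, for each $\delta>0$ a fixed side $h(\delta)>0$ works whenever $V\ge\delta$. By (6), this can happen for only finitely many $t$.

*Smooth kernels.* For a $C^{2p}$ kernel, every $g\in\mathcal H$ is $C^p$, with $\|\partial_i^pg\|_\infty\le C\|g\|_{\mathcal H}$ (Steinwart and Christmann 2008, Corollary 4.36). We also use the Landau–Kolmogorov inequality
$$r\|\phi'\|_\infty\le C\big(\|\phi\|_\infty+r^p\|\phi^{(p)}\|_\infty\big),\qquad\phi\in C^p[0,1],\quad 0<r\le1 .$$
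This is trivial for $p=1$. Otherwise it follows from Taylor's formula on an interval of length $r$ and the equivalence of norms on polynomials of degree less than $p$.

Apply it along coordinate lines with $r^p=\sqrt{V/L}$. This gives $\|\partial_ig\|_\infty\le CV/r$, so $h=cr$ works. Now (6) reads $V^{3/2}\le Ct^{-9/10}$. ∎

## Appendix B Proofs of Lemma 1 and Theorem 1

**Proof of Lemma 1.** Apply Lemma 2 and (5) with $D=\mathcal S_t$ and $j=t$:
$$a_t\le L\,V_{\mathcal S_t}\sqrt{L+e_t^2}.$$
By the strong law, $e_t^2\le\|e\|^2\le\sum_{u\le t}y_u^2=O(t)$ almost surely. For smooth kernels, Lemma 3 then gives $a_t=O(t^{-3/5}t^{1/2})=O(t^{-1/10})$.

In general, permuting the samples permutes the coordinates of $e$, so $\mathbb Ee_t^2=\mathbb E\|e\|^2/t\le\mathbb Ey_1^2$. Thus $e_t$ is bounded in probability. Since $V_{\mathcal S_t}\to0$, we get $a_t\to0$ in probability. ∎

**Proof of Theorem 1.** Fix $\gamma>0$. By (4) and Assumption 1, for all large $t$,
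$$\mathbb P_t\{\Delta_t<\gamma+\epsilon_t\}\ \ge\ \mathbb P_t\{b_t<\gamma\}\ \ge\ \mathbb P_t\{a_t<\gamma\}.$$
By Lemma 1, the right side tends to $1$ in each of the stated senses, including with $\mathbb P_0$ in place of $\mathbb P_t$. Taking $\epsilon_t=\epsilon$ gives (ii). For (i), take $\gamma=\alpha/2$ and note that eventually $\epsilon_t\le\alpha/2$. ∎

## Appendix C Proof of Theorem 2

If step $t$ deletes a sample, then $M_t\le M_{t-1}$. Otherwise each of the $M_t$ possible single deletions from $\tilde D_t$ costs more than $\epsilon$. Sum Lemma 2 over these deletions, and use Cauchy–Schwarz with $\|w\|^2\le L$ and $\|e\|^2\le M_tY_t^2$:
$$M_t\,\epsilon<L\,\|w(x_t)\|\sqrt{M_tL+\|e\|^2}\le L^{3/2}\sqrt{M_t(L+Y_t^2)} .$$
This is the claimed bound at such a step. Since $M_0=0$ and $Y_t$ is nondecreasing, induction completes the proof. ∎

## References

Bousquet O, Elisseeff A (2002) Stability and generalization. *J Mach Learn Res* 2:499–526.

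Choi T, Schervish MJ (2007) On posterior consistency in nonparametric regression problems. *J Multivariate Anal* 98:1969–1987.

Csató L, Opper M (2002) Sparse on-line Gaussian processes. *Neural Comput* 14:641–668.

Dubrule O (1983) Cross validation of kriging in a unique neighborhood. *Math Geol* 15:687–699.

Ghosal S, Ghosh JK, van der Vaart AW (2000) Convergence rates of posterior distributions. *Ann Statist* 28:500–531.

Koepernik P, Pfaff F (2021) Consistency of Gaussian process regression in metric spaces. *J Mach Learn Res* 22:1–27.

Koppel A, Pradhan H, Rajawat K (2020) Consistent online Gaussian process regression without the sample complexity bottleneck. arXiv:2004.11094.

Lederer A, Umlauft J, Hirche S (2019) Posterior variance analysis of Gaussian processes with application to average learning curves. arXiv:1906.01404.

Maciazek T (2026) Differential privacy of Gaussian process posterior sampling. arXiv:2606.17995.

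Ohn I (2026) Fast rates in Bayesian online learning with approximate posteriors. arXiv:2608.25706.

Steinwart I, Christmann A (2008) *Support Vector Machines*. Springer.

Wendland H, Rieger C (2005) Approximate interpolation with applications to selecting smoothing parameters. *Numer Math* 101:729–748.

Zhang T (2003) Leave-one-out bounds for kernel methods. *Neural Comput* 15:1397–1437.
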